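# Lasso with random dictionaries in linear ill-posed problems is a shrunken Tikhonov estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta and Pensky proposed to solve a linear ill-posed problem $y=Qf+\sigma\eta$ in $\mathbb R^n$ by a weighted lasso over $p$ random vectors. We ask what this estimator does to a signal that is independent of the dictionary. For a standard Gaussian dictionary, we show that its whole regularization path is close to the linear family $(1-\mu/\tau)(Q^TQ+\mu I)^{-1}Q^Ty$, $0\le\mu\le\tau$, where $\det(I+\tau(Q^TQ)^{-1})=p^2$. When the singular values of $Q$ are of order $i^{-\beta}$, we find the loss of the optimally tuned lasso, with the exact constant, for every growth of $p$ such that $p/n\to\infty$. For $\beta\ge1/2$, $\sigma^2=1/n$ and smooth signals, consistency begins at $\log p\sim\frac{2\beta^2}{2\beta+1}\,n\log n$. Below this threshold no tuning improves asymptotically on the zero estimator. In contrast, $n^2$ suitably colored Gaussian vectors attain the minimax rate adaptively, up to a logarithmic factor.

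**AMS Subject Classification:** Primary: 62G05. Secondary: 62J07, 60D05.

## 1 Introduction

We study the recovery of a vector $f\in\mathbb R^n$ from the observation

$$y=Qf+\sigma\eta. \tag{1.1}$$

Here $\eta$ is standard normal, $\sigma>0$, and $Q\in\mathbb R^{n\times n}$ is known and invertible, but has small singular values. The classical estimators damp the coefficients of $Q^{-1}y$ in the singular basis. Two examples are truncation of the singular value decomposition (SVD) and Tikhonov regularization; see [3].

Pensky [12] replaced the basis by an overcomplete dictionary and introduced a lasso in which each dictionary element is weighted by the norm of its inverse image. Gupta and Pensky [9] suggested drawing the dictionary at random. They gave an oracle inequality under sparsity assumptions, found in simulations that the method beats the optimally truncated SVD, and attributed the gain to a sparser representation of $f$. Their bound contains the error of approximating $f$ by a few random vectors, which is not evaluated. It therefore leaves a basic question open: *which regularization does a dictionary of pure noise perform, and how does it depend on the size of the dictionary?*

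We show that the regularization is essentially linear and that the size $p$ enters through one number. For a standard Gaussian dictionary, the lasso path is close to

$$\tilde f_\mu=\Big(1-\frac\mu\tau\Big)(Q^TQ+\mu I)^{-1}Q^Ty,\quad 0\le\mu\le\tau,\qquad\text{where}\quad \det\big(I+\tau(Q^TQ)^{-1}\big)=p^2. \tag{1.2}$$

For small $\tau$, this is scalar shrinkage of $Q^{-1}y$, of James–Stein type. For large $\tau$, it is Tikhonov regularization. In mildly ill-posed problems the approximation is accurate enough to give the exact asymptotic loss, from slightly superlinear to arbitrarily large $p$. This yields the dictionary sizes needed for consistency and for minimax optimality, and a different explanation of the simulations in [9].

Exact asymptotics of the lasso with Gaussian designs are known when $p$ is proportional to $n$ [1, 4]. For $p\gg n$, Wang, Donhauser and Yang [14] obtained sharp results on unweighted $\ell_1$ interpolation with $\log p\lesssim n^{1/5}$. These results do not cover the effect studied here. Tikhonov regularization arises from large deviations of the weights, which are functions of the dictionary elements themselves.

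Our approach is through the polytope spanned by the normalized dictionary. Extending a theorem of Gluskin [7], Guédon et al. [8] and Hayakawa, Lyons and Oberhauser [11] showed that a random polytope contains a floating body of the underlying distribution. We use the version in [11]. When $Q=I$, our polytope is the spherical one whose facet heights were found by Bonnet and O'Reilly [2].

The closest precursor of the determinant equation in (1.2) is in vector quantization. Harbuzova, Ordentlich and Polyanskiy [10] obtain the same equation when they approximate a vector by a *single* Gaussian codeword in a weighted metric, with $\log p$ proportional to $n$. In our terms, they bound the support function of the polytope from below, up to a small additive error. We need, and prove, two-sided bounds with a small relative error, for every $Q$ and with no upper limit on $p$. We know of no earlier form of the equivalence (1.2) or of the resulting loss asymptotics.

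Section 2 defines the estimator and recalls its dual form. Section 3 states the results, and Section 4 applies them to the simulation design of [9]. Section 5 discusses their scope. All proofs are in Section 6.

## 2 The lasso estimator and its random polytope

We write $\|\cdot\|$ for the Euclidean and spectral norms. The constants in $\lesssim$ and $\asymp$ do not depend on $n$, $p$ or $\sigma$. Let $A=(Q^TQ)^{-1}$, with eigenvalues $a_1\le\dots\le a_n$, and let $f_i$ be the coordinates of $f$ in a corresponding orthonormal eigenbasis. Then

$$z=Q^{-1}y=f+\sigma A^{1/2}\xi,\qquad \xi\sim N(0,I).$$

The dictionary $\Phi$ has $p\ge n$ independent columns $\varphi_j\sim N(0,\Gamma)$, where $\Gamma$ is positive definite, and is independent of $y$. We call it *white* if $\Gamma=I$. The weights of [9, 12] are $\nu_j=\|(Q^T)^{-1}\varphi_j\|=(\varphi_j^TA\varphi_j)^{1/2}$. With $\Upsilon=\operatorname{diag}(\nu_1,\dots,\nu_p)$ and $\alpha>0$, the estimator is

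$$\hat f_\alpha=\Phi\hat\theta,\qquad \hat\theta\in\arg\min_\theta\big\{\|\Phi \theta-z\|^2+2\alpha\|\Upsilon \theta\|_1\big\}. \tag{2.1}$$

The vector called $z$ in [9] equals $Q^{-1}y$ because $\Phi$ has rank $n$. Rescaling the columns of $\Phi$ does not change $\hat f_\alpha$.

Put $x_j=\varphi_j/\nu_j$, and let

$$h(u)=\max_{j\le p}|x_j^Tu|$$

be the support function of the polytope $\operatorname{conv}\{\pm x_j\}$. The residual $\hat u=z-\hat f_\alpha$ satisfies

$$h(\hat u)\le\alpha,\qquad \hat f_\alpha^T\hat u=\alpha\|\Upsilon\hat\theta\|_1,\qquad \hat f_\alpha^Tu\le h(u)\|\Upsilon\hat\theta\|_1\quad\text{for all }u. \tag{2.2}$$

The first two relations are the Karush–Kuhn–Tucker conditions, and the third is Hölder's inequality. In particular,

$$\hat f_\alpha^T(u-\hat u)\le0\quad\text{whenever } h(u)\le\alpha. \tag{2.3}$$

This is the familiar fact that $\hat u$ is the projection of $z$ onto $\{h\le\alpha\}$; see [13].

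We use one result on general random polytopes. The Tukey depth of a point $g$ with respect to a random vector $X$ is $\inf_{u\ne0}\mathbb P(X^Tu\ge g^Tu)$.

**Proposition 1** ([11]; see Section 1.4 there, with failure probability $e^{-n}$). *Let $X_1,\dots,X_p$ be independent copies of a symmetric random vector $X\in\mathbb R^n$. Let $q,\varepsilon\in(0,1)$, and let $K_q$ be the set of points of depth at least $q$. If*

$$pq\ge2n\max\{1+\log(1/\varepsilon),\,6\},$$

*then $\operatorname{conv}\{X_j\}\supset(1-\varepsilon)K_q$ with probability at least $1-e^{-n}$.*

Suppose that a norm $N$ satisfies $\mathbb P(X^Tu\ge N(u))\ge q$ for all $u$. Then the unit ball of its dual norm lies in $K_q$, so the conclusion gives $\max_j|X_j^Tu|\ge(1-\varepsilon)N(u)$ for all $u$. We always apply the proposition in this form.

## 3 Linear equivalent of the lasso with random dictionaries

For $t>0$, define

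$$B_t=A+(t\Gamma)^{-1},\qquad |g|_t=(g^TB_tg)^{1/2},\qquad |u|_t^*=(u^TB_t^{-1}u)^{1/2},$$

$$L(t)=\tfrac12\log\det(I+t\Gamma A),\qquad d(t)=2tL'(t)=\operatorname{Tr}\big[t\Gamma A(I+t\Gamma A)^{-1}\big].$$

The function $L$ is increasing and concave. The effective dimension $d$ is increasing and less than $n$. Let $\tau$ be the unique solution of

$$L(\tau)=\log p. \tag{3.1}$$

Set $g_\lambda=(I+\lambda B_\tau)^{-1}z$ for $0<\lambda<\infty$, and $g_\infty=0$.

**Theorem 1.** *Let $Q$ and $\Gamma$ be arbitrary, let $n\ge2$, and suppose that*

$$\epsilon=\frac{32\log n}{d(\tau)}\le\frac12 .$$

*Fix $z\neq0$, and define $\lambda=\lambda(\alpha)\in(0,\infty]$ by $|z-g_\lambda|_\tau^*=\min\{\alpha/(1+2\epsilon),\,|z|_\tau^*\}$. With probability at least $1-1/n$, simultaneously for all $\alpha>0$,*

$$\|\hat f_\alpha-g_\lambda\|^2\le6\epsilon\;g_\lambda^T(z-g_\lambda). \tag{3.2}$$

The quantity $|z-g_\lambda|^*_\tau$ increases strictly and continuously from $0$ to $|z|^*_\tau$. Hence $\lambda(\alpha)$ is well defined and takes every value in $(0,\infty]$. For a white dictionary, the substitution $\mu=\lambda\tau/(\lambda+\tau)$ turns $g_\lambda$ into the estimator $\tilde f_\mu$ of (1.2).

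The theorem rests on two lemmas. The first says that the floating bodies of $x_1$ are nearly ellipsoids, regardless of the condition number of $Q$. The second transfers this to the polytope.

**Lemma 1.** *For all $t>0$, $u\ne0$ and $r>1$,*

$$\mathbb P\big(x_1^Tu\ge|u|_t^*\big)\ge\frac{e^{-L(t)}}{\sqrt{2\pi(d(t)+4)}},\qquad \mathbb P\big(|x_1^Tu|\ge r|u|_t^*\big)\le\frac{e^{-L(t)}}{\sqrt{1-r^{-2}}}.$$

**Lemma 2.** *Under the assumptions of Theorem 1:*

*a) with probability at least $1-e^{-n}$, one has $h(u)\ge(1-\epsilon)|u|_\tau^*$ for all $u$;*

*b) for each fixed $u$, one has $h(u)\le(1+\epsilon)|u|_\tau^*$ with probability at least $1-n^{-15/2}$.*

Since $d(\tau)\le2\log p$, the quantity $\epsilon$ can tend to zero only if $p$ is superpolynomial. The next theorem covers smaller dictionaries.

**Theorem 2.** *Let the dictionary be white, and let $n\to\infty$, $p/n\to\infty$ and $\log p=o(\operatorname{Tr}A/a_n)$. There are nonrandom $\epsilon_n\to0$ and $\kappa\sim\sqrt{2\log(p/n)/\operatorname{Tr}A}$ with the following property. For each fixed $z\ne0$, with probability at least $1-\epsilon_n$, simultaneously for all $\alpha>0$,*

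$$\|\hat f_\alpha-cz\|^2\le2\epsilon_n(1-c)^2\|z\|^2,\qquad c=\Big(1-\frac{\alpha}{\kappa\|z\|}\Big)_+. \tag{3.3}$$

Here the weights are nearly equal. The geometric input is a version of known estimates for isotropic polytopes (compare [2, 14]), which we prove in the range we need.

**Lemma 3.** *Under the assumptions of Theorem 2, there are nonrandom $\epsilon_n\to0$ and $\kappa\sim\sqrt{2\log(p/n)/\operatorname{Tr}A}$ such that, for each fixed $v$, the following hold with probability at least $1-\epsilon_n$:*

*a) $h(u)\ge\kappa\|u\|$ for all $u$;*

*b) some $v'$ satisfies $h(v')\le\kappa\|v\|$ and $v^Tv'=(1-\epsilon_n)\|v\|^2$.*

*In particular, $\|v'\|\le\|v\|$ and $\|v'-v\|^2\le2\epsilon_n\|v\|^2$.*

We now turn to estimation in mildly ill-posed problems, where

$$a_i\asymp i^{2\beta},\quad 1\le i\le n,\qquad\text{for a fixed }\beta>0. \tag{3.4}$$

Define the oracle loss of the lasso, and the risk of the linear family (1.2), by

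$$\mathcal L=\inf_{\alpha>0}\|\hat f_\alpha-f\|^2,$$

$$R(\mu)=\mathbb E\|\tilde f_\mu-f\|^2=\sum_{i=1}^n\frac{\mu^2(a_i+1/\tau)^2f_i^2+(1-\mu/\tau)^2\sigma^2a_i}{(1+\mu a_i)^2},\qquad R_*=\min_{0\le\mu\le\tau}R(\mu).$$

**Theorem 3.** *Let the dictionary be white, let (3.4) hold, and let $n\to\infty$ and $p/n\to\infty$. Let $f$ and $\sigma$ depend on $n$ in any way such that, for some fixed $\gamma>0$ and all large $n$,*

$$R_*\ge n^\gamma\big(\sigma^2+n^{-2}\|f\|^2\big). \tag{3.5}$$

*Then $\mathcal L/R_*\to1$ in probability.*

Condition (3.5) excludes nearly parametric risks and relative risks as small as about $n^{-2}$. There is no upper bound on $p$. The infimum defining $\mathcal L$ is taken after $y$ and $\Phi$ are drawn, so the lower bound applies to every rule for choosing $\alpha$, even one that knows $f$.

**Corollary 1.** *Let the dictionary be white, let $p/n\to\infty$, and let (3.4) hold with $\beta\ge1/2$. Suppose that $\sigma^2=1/n$ and $|f_i|\asymp i^{-s-1/2}$ with $0<s<2\beta$. Put $b_0=2\beta^2/(2\beta+1)$.*

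*a) If $\log p/(n\log n)\to b\in[0,\infty]$, then $\mathcal L/\|f\|^2$ tends in probability to $1$ when $b<b_0$, and to $0$ when $b>b_0$.*

*b) If $\beta>1/2$, then, with probability tending to one,*

$$\mathcal L\asymp\min\Big\{1,\;\; n^{-\frac{2s}{2s+2\beta+1}}+\big(n^{b_0}p^{-1/n}\big)^{\frac{8\beta+4}{6\beta+1}}\Big\}. \tag{3.6}$$

The first term of the sum in (3.6) is the minimax rate for smoothness $s$; see [3]. For $\beta>1/2$, it is therefore attained if and only if

$$p^{1/n}\gtrsim n^{b_1},\qquad b_1=\beta-\frac{2\beta-s}{2(2s+2\beta+1)}.$$

Such sizes are out of computational reach. The formula for $B_t$ suggests a remedy: choose $\Gamma$ so that the term $(t\Gamma)^{-1}$ also penalizes high frequencies, while $L(t)$ stays of order $\log n$.

**Theorem 4.** *Let (3.4) hold, and take*

$$\Gamma=(Q^TQ)^{1+1/(2\beta)},\qquad p=n^2,\qquad\alpha=\sigma\sqrt{6\log n}.$$

*Suppose that $\sum_{i\ge k}f_i^2\lesssim k^{-2s}$ for all $k\ge1$, where $0<s<\beta+1/2$. For all large $n$, with probability at least $1-2/n$,*

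$$\|\hat f_\alpha-f\|^2\lesssim(\sigma^2\log n)^{\frac{2s}{2s+2\beta+1}}.$$

This estimator does not depend on $s$, and no sparsity or compatibility condition is imposed.

## 4 The simulation design of Gupta and Pensky

The experiments in [9] use $Q=U\Lambda U^T$, where $\Lambda_{ii}=i^{-1/2}$ and $U$ is a random orthogonal matrix. Thus $a_i=i$ and $\beta=1/2$. Two of their three dictionaries are white: the Gaussian one, and the fusion dictionary, which is an orthogonal transform of a Gaussian one. For this operator, the threshold in Corollary 1 is $p=n^{(1/4+o(1))n}$. The dictionary of Theorem 4 is obtained by multiplying $n^2$ white columns by $Q^TQ$.

In the experiments, however, the noise in $z$ is comparable to the signal. The next corollary describes that regime.

**Corollary 2.** *Let $Q$ be as above, with $U$ Haar distributed and independent of $\eta$ and of the white dictionary. Let $f$ be nonrandom, $p/n\to\infty$, $\log p=o(n)$ and $\sigma^2\operatorname{Tr}A/\|f\|^2\to\rho\in(0,\infty)$. Consider Tikhonov regularization with $\mu=2\rho/n$, the oracle lasso, and the oracle truncated SVD. Their squared errors, divided by $\|f\|^2$, converge in probability to the following three numbers, in this order:*

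$$1-\frac{\log(1+2\rho)}{2\rho}\;<\;\frac{\rho}{1+\rho}\;<\;\min_{0\le x\le1}\,(1-x+\rho x^2).$$

The lasso thus beats the truncated SVD for every signal and every $\rho$, in agreement with [9]. Its limiting loss is exactly that of the best scalar multiple of $Q^{-1}y$, and Tikhonov regularization does better still.

As a rough comparison, the settings of [9] correspond to $\rho$ between about $0.08$ and $0.3$. The limiting ratio of the root mean squared errors of the lasso and the SVD is then $(1+\rho)^{-1/2}$, which lies between $0.88$ and $0.96$. In Table 1 of [9], where $n\le128$, the ratios for the oracle-tuned Gaussian dictionary lie between $0.90$ and $0.98$.

## 5 Discussion

A white dictionary reflects the structure of the operator only through the weights $\nu_j$. Under (3.4), these are nearly equal until $p$ is exponential in $n$, and the lasso then shrinks all directions by the same factor. Larger dictionaries contain rare elements of small weight, and these produce the Tikhonov filter in (1.2). Coloring the dictionary makes smooth elements typical, which is why polynomial size suffices in Theorem 4.

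Our proofs use Gaussian columns and do not cover the sparse Bernoulli dictionary of [9]. Theorem 1 holds for every operator, but we have derived the exact loss only under (3.4) and (3.5), with $p/n\to\infty$.

## 6 Proofs

We use Gaussian concentration in the following form. If $Y\ge0$ is a $K$-Lipschitz function of a standard normal vector, then $\operatorname{Var}Y\le K^2$, and hence

$$\mathbb P\big(|Y-(\mathbb EY^2)^{1/2}|>K(1+t)\big)\le2e^{-t^2/2}. \tag{6.1}$$

We denote the standard normal tail by $\bar F$ and recall that, for $t\ge0$,

$$\frac{e^{-t^2/2}}{\sqrt{2\pi(t^2+4)}}\le\bar F(t)\le\tfrac12e^{-t^2/2}. \tag{6.2}$$

**Proof of Theorem 1.** Drop the subscript $\tau$ and put $u_\lambda=z-g_\lambda$. We first show that, with the required probability, Lemma 2a) holds and

$$h(u_\lambda)\le(1+2\epsilon)|u_\lambda|^*\quad\text{for all }\lambda\in(0,\infty]. \tag{6.3}$$

The curve $\lambda\mapsto B^{-1/2}u_\lambda/|u_\lambda|^*$ lies on the unit sphere. In an eigenbasis of $B$, with eigenvalues $b_i$,

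$$w^TB^{-1/2}u_\lambda=\lambda\sum_i\frac{w_ib_i^{1/2}z_i}{1+\lambda b_i}.$$

For almost every $w$, this function has at most $n-1$ positive zeros. By Crofton's formula, the length of a spherical curve is $\pi$ times its mean number of intersections with a uniformly random central hyperplane. Our curve therefore has length at most $\pi n$. So the vectors $u_\lambda/|u_\lambda|^*$ have an $n^{-3/2}$-net in the norm $|\cdot|^*$, consisting of at most $\pi n^{5/2}+1$ of them.

Apply Lemma 2b) to the net and to the $n$ vectors $B^{1/2}e_k$, where $e_k$ is the standard basis, and apply Lemma 2a). The total failure probability is at most $5n^{-5}+e^{-n}\le1/n$. On the resulting event,

$$|x_j|^2=\sum_k(x_j^TB^{1/2}e_k)^2\le4n\quad\text{for all }j,$$

so $h(u)\le2\sqrt n\,|u|^*$ for all $u$. Passing to the nearest net point gives $h(u_\lambda)\le(1+\epsilon+2/n)|u_\lambda|^*$. Since $\epsilon\ge2/n$, this proves (6.3).

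Now fix $\alpha$, and write $g=g_{\lambda(\alpha)}$ and $u=z-g$. By (6.3), $h(u)\le\alpha$. As $\hat f_\alpha-g=u-\hat u$, inequality (2.3) gives

$$\|\hat f_\alpha-g\|^2=\hat f_\alpha^T(u-\hat u)+g^T(\hat u-u)\le g^T\hat u-g^Tu.$$

If $\lambda=\infty$, the right side is zero. Otherwise $u=\lambda Bg$, so

$$g^Tu=|g|\,|u|^*=\frac{\alpha|g|}{1+2\epsilon},\qquad g^T\hat u\le|g|\,|\hat u|^*\le\frac{\alpha|g|}{1-\epsilon},$$

where the last step uses Lemma 2a) and $h(\hat u)\le\alpha$. Finally, $(1+2\epsilon)/(1-\epsilon)-1\le6\epsilon$. ∎

**Proof of Lemma 1.** Replacing $(\varphi_1,A,u)$ by $(\Gamma^{-1/2}\varphi_1,\Gamma^{1/2}A\Gamma^{1/2},\Gamma^{1/2}u)$ reduces the statement to $\Gamma=I$. Normalize $u$ so that $u^TB_t^{-1}u=1$.

Let $S=uu^T-A$, so that $|x_1^Tu|\ge1$ exactly when $\varphi_1^TS\varphi_1\ge0$. For $w=B_t^{-1}u$, we have $Sw=u-Aw=w/t$. Thus the largest eigenvalue of $S$ is at least $1/t$. Since $S\succeq-A$, its $i$-th largest eigenvalue is at least $-a_i$. Let $\zeta_0,\dots,\zeta_n$ be independent standard normal variables, and put $T=t\sum_{i=1}^na_i\zeta_i^2$. Diagonalizing $S$, and using symmetry and (6.2), we get

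$$\mathbb P(x_1^Tu\ge1)\ge\tfrac12\mathbb P(\zeta_0^2\ge T)=\mathbb E\bar F(\sqrt T)\ge\mathbb E\,\frac{e^{-T/2}}{\sqrt{2\pi(T+4)}}.$$

Here $\mathbb Ee^{-T/2}=e^{-L(t)}$. Under the probability measure with density $e^{L(t)-T/2}$, the variable $\zeta_i$ has variance $(1+ta_i)^{-1}$ for $i\ge1$, so $T$ has mean $d(t)$. Jensen's inequality gives the first bound.

For the second bound, Markov's inequality and the rank-one determinant formula give

$$\mathbb P(|x_1^Tu|\ge r)\le\mathbb E\exp\Big\{\frac t2\Big[\frac{(u^T\varphi_1)^2}{r^2}-\varphi_1^TA\varphi_1\Big]\Big\}=\det\Big(tB_t-\frac{t\,uu^T}{r^2}\Big)^{-1/2}=\frac{e^{-L(t)}}{\sqrt{1-r^{-2}}}.$$

The matrix in the determinant is positive definite because $r>1$. ∎

**Proof of Lemma 2.** Put $\delta=\epsilon/2\in[1/n,1/4]$, $t_-=(1-\delta)\tau$ and $t_+=e^\delta\tau$. The function $L$ is concave in $t$ and convex in $\log t$, and $\delta\, d(\tau)/2=8\log n$. Hence

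$$L(t_-)\le\log p-8\log n,\qquad L(t_+)\ge\log p+8\log n.$$

The definition of $B_t$ also gives $|u|^*_{t_-}\ge(1-\delta)^{1/2}|u|_\tau^*$ and $|u|^*_{t_+}\le(1-\delta)^{-1/2}|u|_\tau^*$.

By Lemma 1, Proposition 1 applies to the norm $|\cdot|^*_{t_-}$, with $\varepsilon=1/n$ and $pq\ge n^8/\sqrt{2\pi(n+4)}$. It yields $h(u)\ge(1-\delta)^{3/2}|u|^*_\tau\ge(1-\epsilon)|u|_\tau^*$ for all $u$. This is a).

For b), use the second bound of Lemma 1 with $t=t_+$ and $r^{-2}=1-1/n$, and sum over $j$. Except with probability $n^{-15/2}$,

$$h(u)\le r|u|^*_{t_+}\le(1-\delta)^{-1}|u|_\tau^*\le(1+\epsilon)|u|_\tau^*.\qquad∎$$

**Proof of Theorem 2.** Apply Lemma 3 with $v=z$, call the resulting vector $z'$, and put $\bar c=1-c$. The residual $\hat u$ is the projection of $z$ onto a convex set that contains $0$ and lies in the ball of radius $\alpha/\kappa$. Therefore $\|\hat u\|\le\min\{\|z\|,\alpha/\kappa\}=\bar c\|z\|$. Since $h(\bar cz')\le\alpha$,

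$$\|z-\hat u\|^2\le\|z-\bar cz'\|^2\le(c^2+2\epsilon_n\bar c)\|z\|^2.$$

Consequently,

$$\|\hat f_\alpha-cz\|^2=\|\hat u-\bar cz\|^2=\bar c\|z-\hat u\|^2+c\|\hat u\|^2-c\bar c\|z\|^2\le2\epsilon_n\bar c^{\,2}\|z\|^2.\qquad∎$$

**Proof of Lemma 3.** We may assume that $\|v\|=1$. Put $\ell=\sqrt{2\log(p/n)}$, so $\ell\to\infty$. By (6.1), with probability at least $1-2/p$,

$$\max_j\big|\nu_j-\sqrt{\operatorname{Tr}A}\big|\le\sqrt{a_n}\,\big(1+2\sqrt{\log p}\big)=o\big(\sqrt{\operatorname{Tr}A}\big). \tag{6.4}$$

For fixed $\delta\in(0,1)$, (6.2) gives $(p/n)\bar F((1-\delta)\ell)\to\infty$. Apply Proposition 1 to the vectors $\varphi_j$ with $\varepsilon=\delta$. Since $\delta$ is arbitrary,

$$\min_{\|u\|=1}\|\Phi^Tu\|_\infty\ge(1-o_P(1))\,\ell. \tag{6.5}$$

Let $\zeta=\Phi^Tv$, and let $G$ be the $(n-1)\times p$ standard Gaussian matrix formed by the components of the $\varphi_j$ orthogonal to $v$. By linear programming duality,

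$$\min_{u^Tv=1}\|\Phi^Tu\|_\infty=\max\{\zeta^T\theta:\ \|\theta\|_1\le1,\ G\theta=0\}.$$

The Kashin–Garnaev–Gluskin theorem ([6]; see also [5, Chapter 10]) states that, with probability tending to one, every $\theta\in\ker G$ satisfies $\|\theta\|\lesssim\sqrt{\log(ep/n)/n}\,\|\theta\|_1$. Also, $\mathbb E(|\zeta_j|-\ell)_+^2\le2\ell^{-3}e^{-\ell^2/2}=2n/(p\ell^3)$. Hence, uniformly over feasible $\theta$,

$$\zeta^T\theta\le\ell+\|\theta\|\Big(\sum_j(|\zeta_j|-\ell)_+^2\Big)^{1/2}\le\ell+O_P(\ell^{-1/2}). \tag{6.6}$$

None of these probability bounds depends on $v$. Put $\kappa_0=\ell/\sqrt{\operatorname{Tr}A}$ and let $\epsilon_n\to0$ slowly enough. By (6.4)–(6.6), with probability at least $1-\epsilon_n$, we have $h(u)\ge(1-\epsilon_n/2)\kappa_0\|u\|$ for all $u$, and some $u_0$ satisfies $u_0^Tv=1$ and $h(u_0)\le(1+\epsilon_n/2)\kappa_0$. Take $\kappa=(1-\epsilon_n/2)\kappa_0$ and $v'=(1-\epsilon_n)u_0$. ∎

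**Proof of Theorem 3.** By scaling, assume that $\|f\|=1$. Then $R_*\le R(\tau)=1$. Write

$$c=1-\mu/\tau,\qquad M_\mu=(I+\mu A)^{-1},\qquad H_\mu=cM_\mu,$$

$$V(\mu)=\sigma^2\operatorname{Tr}(AM_\mu^2),\qquad\omega(\mu)=\sigma^2\|AM_\mu\|.$$

Thus $\tilde f_\mu=H_\mu z$ and $R(\mu)=\|(I-H_\mu)f\|^2+c^2V(\mu)$. In particular,

$$R(\mu)\ge(1-c)^2+c^2V(\tau)\ge\frac{V(\tau)}{1+V(\tau)}. \tag{6.7}$$

If $k=\#\{i:\mu a_i\le1\}$, then (3.4) gives $\omega(\mu)\lesssim\sigma^2(k+1)^{2\beta}$ and $V(\mu)\gtrsim\sigma^2k^{2\beta+1}$. So $\omega(\mu)\lesssim\sigma^2(1+V(\mu)/\sigma^2)^{2\beta/(2\beta+1)}$. With $\gamma'=\gamma/(2\beta+1)$, it follows that

$$\omega(\mu)\lesssim n^{-\gamma'}W\qquad\text{whenever } W\gtrsim\max\{V(\mu),\,n^\gamma\sigma^2\}. \tag{6.8}$$

It suffices to prove that every subsequence has a further subsequence along which the theorem holds. By (3.1),

$$\tfrac n2\log(1+\tau a_{\lceil n/2\rceil})\le2\log p\le n\tau a_n, \tag{6.9}$$

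and $a_{\lceil n/2\rceil}\asymp a_n$. We may therefore assume one of two regimes.

* *Small dictionaries:* $\log p\le n/\log n$. Then $\tau a_n\to0$. Since $\operatorname{Tr}A/a_n\asymp n$, Theorem 2 and Lemma 3 apply.
* *Large dictionaries:* $\log p>n/\log n$. Then $\tau a_n\ge2/\log n$, so $d(\tau)\gtrsim n/\log n$. Theorem 1 and Lemma 2 apply with $\epsilon\lesssim n^{-1}\log^2n$.

These results are used conditionally on $z$. We may also assume that $V(\tau)$ is bounded or tends to infinity.

*Case 1: $V(\tau)$ is bounded.* If $\mu\le\tau/2$, then $V(\mu)\le4R(\mu)$. If $\mu>\tau/2$, then $V(\mu)\le4V(\tau)$ and $R(\mu)\ge1/4$. So $V(\mu)\lesssim R(\mu)$ for all $\mu$, and (3.5) and (6.8) give

$$\omega(\mu)\lesssim n^{-\gamma'}R(\mu),\qquad0\le\mu\le\tau. \tag{6.10}$$

We first show that

$$\sup_{0\le\mu\le\tau}\Big|\frac{\|\tilde f_\mu-f\|}{\sqrt{R(\mu)}}-1\Big|=o_P(1). \tag{6.11}$$

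The loss $\|\tilde f_\mu-f\|$ is a $\sqrt{\omega(\mu)}$-Lipschitz function of $\xi$. By (6.1) and (6.10), the claim holds on any nonrandom grid of polynomial size. The matrices $H_\mu$ decrease continuously from $I$ to $0$, so $\|H_\mu-H_{\mu'}\|\le|\operatorname{Tr}H_\mu-\operatorname{Tr}H_{\mu'}|$. Hence a grid of $O(n^{\beta+3})$ points approximates every $H_\mu$ within $n^{-\beta-2}$.

Passing to this grid changes the loss by at most $n^{-\beta-2}\|z\|$, and changes $\sqrt{R(\mu)}$ by at most $n^{-\beta-2}(\mathbb E\|z\|^2)^{1/2}$. Both changes are $o_P(\sqrt{R_*})$, because $\mathbb E\|z\|^2\lesssim n^{2\beta+2}R_*$ by (3.5). This proves (6.11).

For large dictionaries, let $\mu=\mu(\alpha)$ correspond to $\lambda(\alpha)$. By (3.2), with probability tending to one, for all $\alpha$,

$$\|\hat f_\alpha-\tilde f_\mu\|^2\le6\epsilon\,z^TH_\mu(I-H_\mu)z\le12\epsilon\big(\sqrt{R(\mu)}+\omega(\mu)\|\xi\|^2\big).$$

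We have $\sqrt{R(\mu)}\ge n^{\gamma/2-1}$ and $\|\xi\|^2=O_P(n)$. By (6.10), the right side is $o_P(1)R(\mu)$, uniformly in $\alpha$.

For small dictionaries, take $c$ from (3.3) and put $\mu(\alpha)=(1-c)\tau$. Then $\|cz-\tilde f_\mu\|\le\tau a_n(1-c)\|z\|$. Moreover, $\|z\|=O_P(1)$, because $V(0)\sim V(\tau)$. By (3.3) and (6.7), again $\|\hat f_\alpha-\tilde f_\mu\|^2=o_P(1)R(\mu)$, uniformly in $\alpha$.

In both regimes, (6.11) now gives $\|\hat f_\alpha-f\|^2=(1+o_P(1))R(\mu(\alpha))$, uniformly in $\alpha$. Since $\mu(\alpha)$ ranges over $(0,\tau]$, Case 1 follows.

*Case 2: $V(\tau)\to\infty$.* By (6.7), $R_*\to1$. Also $\mathcal L\le1$, since $\hat f_\alpha=0$ for large $\alpha$. The loss is at least $1$ if $\hat f_\alpha=0$ or $\|\hat f_\alpha\|>2$. It is therefore enough to prove that

$$\hat f_\alpha^Tf\le o_P(1)\quad\text{uniformly over }\alpha\text{ with }0<\|\hat f_\alpha\|\le2. \tag{6.12}$$

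The approximation errors in Theorems 1 and 2 can exceed $\|f\|$ here, so we examine the direction of $\hat f_\alpha$ directly.

Let $M$, $V$ and $\omega$ denote $M_\mu$, $V(\mu)$ and $\omega(\mu)$, taken at $\mu=\tau$ for large dictionaries and at $\mu=0$ for small ones. Then $V\to\infty$, and $\omega\lesssim n^{-\gamma'}V$ by (3.5) and (6.8). Put $m=Mz$. By (6.1), and because $f^Tm$ has mean in $[0,1]$ and variance at most $\omega$,

$$\|m\|^2=(1+o_P(1))V,\qquad f^Tm=o_P(\sqrt V). \tag{6.13}$$

Set $\bar h=h/((1-\epsilon)\sqrt\tau)$ for large dictionaries and $\bar h=h/\kappa$ for small ones. Two properties hold with probability tending to one.

(i) $\bar h(u)^2\ge u^TMu$ for all $u$.

(ii) For any given $w=w(z)$ with $\|w\|\le\|m\|$, the vector $v=z+w$ has a companion $v'$ with $\|v'-v\|=o_P(\sqrt V)$ and $\bar h(v')^2\le v^TMv+o_P(V)$.

For small dictionaries, both follow from Lemma 3, since $\|v\|\le2\|m\|$. For large ones, they follow from Lemma 2 with $v'=v$. Indeed, $(|u|_\tau^*)^2=\tau u^TMu$, and

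$$\epsilon\,v^TMv\le4\epsilon\,z^TMz\le8\epsilon(1+\omega\|\xi\|^2)=o_P(V).$$

Take $\alpha$ as in (6.12). By (2.2), $h(\hat u)=\alpha>0$, and $\hat f_\alpha/\|\Upsilon\hat\theta\|_1$ is a subgradient of $h$ at $\hat u$. So some positive multiple $D$ of $\hat f_\alpha$ is a subgradient of $\bar h^2/2$ at $\hat u$, and

$$D^T(v'-\hat u)\le\tfrac12\bar h(v')^2-\tfrac12\bar h(\hat u)^2.$$

On the left, $v'-\hat u=w+\hat f_\alpha+(v'-v)$ and $D^T\hat f_\alpha\ge0$. On the right, (i) gives $\bar h(\hat u)^2\ge z^TMz-4\|m\|$, and (ii) gives $\bar h(v')^2\le z^TMz+2m^Tw+\|w\|^2+o_P(V)$. Therefore

$$D^Tw\le m^Tw+\tfrac12\|w\|^2+o_P(V)+\|D\|\,o_P(\sqrt V), \tag{6.14}$$

where the $o_P$ terms do not depend on $\alpha$.

First take $w=-m$. Since $D^Tw\ge-\|D\|\|m\|$, relations (6.13) and (6.14) give $\|D\|\ge(\frac12-o_P(1))\sqrt V$. Next take $w=\delta\|m\|f$ for a fixed $\delta\in(0,1)$. This gives

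$$D^Tf\le\big(\tfrac\delta2+o_P(1)\big)\sqrt V+o_P(1)\|D\|\le(\delta+o_P(1))\|D\|.$$

Hence $\hat f_\alpha^Tf\le2\delta+o_P(1)$. As $\delta$ is arbitrary, (6.12) follows. ∎

**Proof of Corollary 1.** We keep the notation of the preceding proof; now $\|f\|\asymp1$. By the rescaled form of (6.7), $V(\tau)\to\infty$ implies $R_*/\|f\|^2\to1$.

If $\log p\le n$, then (6.9) gives $\tau a_n\lesssim1$. Thus $V(\tau)\asymp n^{2\beta}$, and both claims follow from Theorem 3.

Let $\log p>n$. Then $\tau a_n\ge2$, and

$$\tau\Big(\prod_i a_i\Big)^{1/n}\le p^{2/n}\le1+\tau a_n.$$

Both bounds are of order $\tau n^{2\beta}$. Hence $k_0=\tau^{-1/(2\beta)}$ satisfies $k_0\asymp np^{-1/(\beta n)}$, and

$$k_0^{2\beta+1}/n\asymp\big(n^{b_0}p^{-1/n}\big)^{(2\beta+1)/\beta}. \tag{6.15}$$

Write $\mu=k^{-2\beta}$. For $c,x\in[0,1]$, the number $1-cx$ lies between the maximum and the sum of $1-c$ and $1-x$. So, for $1\le k\le n$,

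$$\|(I-H_\mu)f\|^2\asymp(\mu/\tau)^2+\sum_i\min\{1,(i/k)^{4\beta}\}\,i^{-2s-1}\asymp(k_0/k)^{4\beta}+k^{-2s}.$$

In the same range, $V(\mu)\asymp k^{2\beta+1}/n$ if $\beta>1/2$, and $V(\mu)\asymp k^2\log(en/k)/n$ if $\beta=1/2$. Thus, for $1\le k\le n$ and $\mu\le\tau/2$,

$$R(\mu)\asymp J(k):=(k_0/k)^{4\beta}+k^{-2s}+k^{2\beta+1}/n,$$

with an extra factor $\log n$ in the upper bound if $\beta=1/2$. For all other $\mu\in[0,\tau]$, one has $R(\mu)\gtrsim1$. This comes from the bias if $k<1$ or $\mu>\tau/2$, and from the variance otherwise. Also, $J(k)\ge1/4$ outside the stated range, and $R_*\le\|f\|^2$.

It follows that $R_*\asymp\min\{1,\inf_{k>0}J(k)\}$, with the same proviso for $\beta=1/2$. Balancing each decreasing term of $J$ against the increasing one gives

$$\inf_{k>0}J(k)\asymp n^{-\frac{2s}{2s+2\beta+1}}+\big(k_0^{2\beta+1}/n\big)^{\frac{4\beta}{6\beta+1}}.$$

In particular, (3.5) holds. Theorem 3 and (6.15) prove b), and prove a) for $b>b_0$. For $b<b_0$, we have $V(\tau)\gtrsim\min\{k_0,n\}^{2\beta+1}/n\to\infty$, which completes a). ∎

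**Proof of Theorem 4.** Here $\operatorname{Tr}(\Gamma A)=\sum_ia_i^{-1/(2\beta)}\asymp\log n$. Take $t=\log n/\operatorname{Tr}(\Gamma A)\asymp1$, so that $L(t)\le\frac12\log n$ and $d(t)\le\log n$. By Lemma 1, Proposition 1 applies for large $n$, with $\varepsilon=1/2$ and $pq\gtrsim n^{3/2}/\sqrt{\log n}$. Thus $h(u)\ge|u|_t^*/2$ for all $u$, except with probability $e^{-n}$.

Given $\Phi$, each $x_j^T(z-f)$ is $N(0,\sigma^2)$. By (6.2), $h(z-f)\le\alpha$ except with probability $1/n$. On the two events, the error $\Delta=f-\hat f_\alpha=\hat u-(z-f)$ satisfies $|\Delta|_t^*\le4\alpha$. Taking $u=z-f$ in (2.3), we obtain, for every $g$,

$$\|\Delta\|^2\le f^T\Delta\le\|f-g\|\,\|\Delta\|+4\alpha|g|_t.$$

Hence $\|\Delta\|^2\le\|f-g\|^2+8\alpha|g|_t$. This is the usual slow-rate argument (compare [12, Theorem 1]), with the $\ell_1$ cost bounded by an ellipsoidal norm.

For $k>0$, let $g$ retain the coordinates $f_i$ with $i\le k$. Then $\|f-g\|^2\lesssim k^{-2s}$. Summing over dyadic blocks gives

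$$|g|_t^2\lesssim\sum_{i\le k}i^{2\beta+1}f_i^2\lesssim k^{2\beta+1-2s}.$$

The choice $k=\alpha^{-1/(s+\beta+1/2)}$ completes the proof. ∎

**Proof of Corollary 2.** Assume that $\|f\|=1$, so $\sigma^2\sim2\rho/n^2$. By (6.9), $\|H_\mu-cI\|\le\tau a_n\to0$. Therefore $R(\mu)=(1-c)^2+c^2\rho+o(1)$, uniformly in $\mu$ and $U$. So $R_*\to\rho/(1+\rho)$, and Theorem 3 applies conditionally on $U$.

The vector $(f_i)$ has the law of $\zeta/\|\zeta\|$, where $\zeta$ is standard normal and independent of $\xi$. By the law of large numbers, the loss of the SVD truncated at $xn$ satisfies

$$\sum_{i>xn}f_i^2+\sigma^2\sum_{i\le xn}i\,\xi_i^2\to1-x+\rho x^2.$$

The convergence is uniform in $x$, because each sum is monotone and has a continuous limit. Similarly, the Tikhonov loss satisfies

$$\sum_i\frac{(\sigma\sqrt i\,\xi_i-\mu if_i)^2}{(1+\mu i)^2}\to\int_0^1\frac{2\rho x}{1+2\rho x}\,dx=1-\frac{\log(1+2\rho)}{2\rho}.$$

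By strict concavity, the integral is less than $\rho/(1+\rho)$. Finally,

$$1-x+\rho x^2\ge(1-x)^2+\rho x^2\ge\rho/(1+\rho).$$

The first inequality is an equality only at $x\in\{0,1\}$, and the second only at $x=1/(1+\rho)$. ∎
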